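# A Short Convergence Proof for Block-Activated Decomposition of Multi-Stage Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Bùi's convergence theorem for a block-activated algorithm that solves multi-stage stochastic variational inequalities. The proof has two features: (i) It treats the iteration directly, with no reduction to an abstract splitting method. (ii) It measures the residuals at the projection of the current iterate onto the separating half-space, rather than at the iterate itself. There the cross term has the right sign, so that expanding a square replaces the boundedness, gradient, and limit-superior arguments of the usual analysis. As an application, the same inequality yields an explicit $O(1/\sqrt n)$ bound on the best residual, as well as convergence for certain activation rules with unbounded gaps.

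## 1 Introduction

This paper concerns the algorithm proposed by Bùi [4] for Problem 1.2 below, a set-valued version of the stochastic variational inequality of Rockafellar and Wets [15]. The underlying decision model is as follows.

**Model 1.1.** Let $N\geqslant1$ be the number of stages and let $\Xi$ be a finite set of scenarios $\xi=(\xi_{[1]},\ldots,\xi_{[N]})$, with probabilities $\pi(\xi)>0$. A policy is a mapping
$$x=(x_{[1]},\ldots,x_{[N]})\colon\Xi\to\mathbb R^{d_1}\times\cdots\times\mathbb R^{d_N}=\mathbb R^d.$$
The policies form a Euclidean space $\mathcal H$ under the scalar product
$$\langle x\mid y\rangle=\sum_{\xi\in\Xi}\pi(\xi)\langle x(\xi)\mid y(\xi)\rangle_2,$$
where $\langle\cdot\mid\cdot\rangle_2$ is the standard scalar product. The *nonanticipativity subspace* $\mathcal V$ consists of the policies $x$ such that, for every $k$, $x_{[k]}(\xi)$ depends only on $(\xi_{[1]},\ldots,\xi_{[k-1]})$.

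**Problem 1.2.** In Model 1.1, attach to every $\xi\in\Xi$ a maximally monotone operator $A(\xi,\cdot)\colon\mathbb R^d\to2^{\mathbb R^d}$ and a nonempty closed convex set $C(\xi)\subset\mathbb R^d$. The problem, which is assumed to be solvable, is to
$$\text{find }x\in\mathcal V\text{ and }v^*\in\mathcal V^\perp\text{ such that }(\forall\xi\in\Xi)\ \ -v^*(\xi)\in A(\xi,x(\xi))+N_{C(\xi)}x(\xi).\tag{1.1}$$

Progressive hedging [14] solves one constrained subproblem per scenario at every iteration. The algorithm of [4], stated in (3.2), visits only a subset of the scenarios, as projective hedging [9] does for minimization problems. It also uses $A(\xi,\cdot)$ and $C(\xi)$ in separate steps. The main theorem of [4] asserts that the iterates converge to a solution to (1.1). Its proof has two layers:

- **F1** Problem 1.2 is encoded as a system of inclusions coupled by a matrix of linear operators, and the iteration is matched line by line with the projective splitting method of Combettes and Eckstein [7, Algorithm 12].
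- **F2** Convergence is then quoted from [7, Theorem 13], which contains all of the asymptotic analysis.

Our goal is to remove **F1** and to shorten the analysis behind **F2**. The resulting proof has the following properties:

- **G1** It keeps the hypotheses and conclusions of [4], including arbitrary activation blocks, variable parameters, relaxations, and the subspaces $U(\xi)$.
- **G2** It quotes no convergence theorem, only basic facts about resolvents and projectors.
- **G3** It controls all primal and dual residuals, for active and inactive scenarios alike, by one inequality.

Section 2 compares our argument with earlier ones. Section 3 contains the theorem and its proof, and can be read independently of Section 2. Two further consequences of the main inequality are drawn in Section 4.

## 2 Related work and our approach

Projective splitting rests on the following geometry [1, 7, 8]. At iteration $n$ one holds a primal-dual iterate $z_n$ and a tuple $y_n$ of points in the graphs of the operators. Under block activation, $y_n$ has been computed from an outdated version $\widetilde z_n$ of $z_n$. It defines an affine function $\varphi_n$ such that $H_n=\{\varphi_n\leqslant0\}$ contains the solutions, and $z_n$ is moved toward its projection $p_n$ onto $H_n$. A standard Fejér argument gives
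$$p_n-z_n\to0\quad\text{and}\quad\widetilde z_n-z_n\to0.\tag{2.1}$$
The substance of a convergence proof is to deduce from (2.1) that the residual $y_n-Lz_n$ tends to $0$. Here $L$ is a linear operator such that $z$ is a solution exactly when $Lz$ lies in the graphs.

**Remark 2.1 (the usual route).** In [7], and with variations in [11], in [3, Theorem 3], and in the recent [12, Theorem 3.3], this deduction takes four steps.

1. Compare $y_n$ with a solution, through the nonexpansiveness of the resolvents, to show that $(y_n)_{n\in\mathbb N}$ is bounded.
2. Deduce that the gradients $\nabla\varphi_n$ are bounded, and hence that $\limsup\varphi_n(z_n)\leqslant0$.
3. Write $\varphi_n(z_n)$ as a sum of squares plus cross terms caused by the outdated data, and use boundedness again to show that the cross terms vanish.
4. Conclude that the squares vanish, and recover the remaining residuals from the resolvent equations.

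These works also treat infinite-dimensional spaces, asynchrony, and errors. However, all four steps remain when their arguments are specialized to Problem 1.2.

**Remark 2.2 (other routes).** Two existing arguments dispense with step 1.

1. The warped proximal theorem [5, Theorem 4.2 and Remark 4.3] normalizes the gradient, and then uses the strong monotonicity and Lipschitz continuity of a sequence of kernels. To apply it to a block-activated method, one must construct these kernels, a maximally monotone primal-dual operator, and auxiliary points obtained by inverting the kernels [3, 6]. These results are also stated without the subspace restriction that (3.2) uses.
2. Johnstone and Eckstein [10] bound $\|\nabla\varphi_n\|$ from above and $\varphi_n(z_n)$ from below in terms of the residuals. Their analysis assumes that every operator is activated at every iteration.

Each of these arguments estimates $\varphi_n$ at $z_n$, where it may be positive, and must therefore compare its value with $\|\nabla\varphi_n\|$. We work at $p_n$, where $\varphi_n(p_n)\leqslant0$ holds by construction.

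The point is that $\varphi_n(z)\leqslant0$ is precisely the monotonicity inequality between $y_n$ and $Lz$. Minty's classical proof that resolvents are nonexpansive [13] uses only this inequality, and does not need $Lz$ to lie in the graphs. The calculation behind step 1 is therefore valid on the whole half-space, where it gives
$$(\forall z\in H_n)\quad\|y_n-Lz\|\leqslant c\,\|\widetilde z_n-z\|$$
for a constant $c$. At $z=p_n$ the right-hand side tends to $0$ by (2.1), and steps 2–4 are no longer needed.

This use of Minty's calculation is our contribution, and we have not found it in the works above. The half-spaces, the last-activation indices, and the Fejér argument are standard and are used as in [7]. The subspace $\mathcal K$ and the set $Z$ below, with the argument that $Z\neq\varnothing$, come from [4].

## 3 Solving Problem 1.2

We first fix terminology. An operator $M\colon\mathbb R^d\to2^{\mathbb R^d}$ is monotone if $\langle a-b\mid a^*-b^*\rangle_2\geqslant0$ whenever $a^*\in Ma$ and $b^*\in Mb$. It is maximally monotone if, in addition, it has no proper monotone extension. We use two textbook facts [2], in which $\gamma>0$.

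- **P1** If $M$ is maximally monotone, its graph is closed and its resolvent $J_{\gamma M}=(\mathrm{Id}+\gamma M)^{-1}$ is single-valued and everywhere defined. Thus $a=J_{\gamma M}w$ if and only if $\gamma^{-1}(w-a)\in Ma$.
- **P2** If $D$ is a nonempty closed convex subset of a Euclidean space, its normal cone operator $N_D$ is maximally monotone and $J_{\gamma N_D}$ is the projector $\operatorname{proj}_D$. Moreover, $p=\operatorname{proj}_Dw$ if and only if $p\in D$ and $\langle z-p\mid w-p\rangle\leqslant0$ for every $z\in D$.

Products of Euclidean spaces carry the sum of the scalar products of their factors.

**Theorem 3.1 (Bùi [4]).** *In Problem 1.2, let $T\in\mathbb N$ and let $(\Xi_n)_{n\in\mathbb N}$ be nonempty subsets of $\Xi$ with*
$$\Xi_0=\Xi\quad\text{and}\quad(\forall n\in\mathbb N)\ \ \bigcup_{i=n}^{n+T}\Xi_i=\Xi.\tag{3.1}$$
*Fix $\varepsilon\in\left]0,1\right[$. For $\xi\in\Xi$ and $n\in\mathbb N$, take $\gamma_{\xi,n}$ and $\mu_{\xi,n}$ in $[\varepsilon,1/\varepsilon]$, take $\lambda_n\in[\varepsilon,2-\varepsilon]$, and take a vector subspace $U(\xi)$ of $\mathbb R^d$ containing $\operatorname{ran}(\mathrm{Id}-\operatorname{proj}_{C(\xi)})$. Set*
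$$\mathcal U=\{x\in\mathcal H\mid(\forall\xi\in\Xi)\ x(\xi)\in U(\xi)\}.$$
*Starting from $(x_0,x_0^*,v_0^*)\in\mathcal V\times\mathcal U\times\mathcal V^\perp$, perform for $n=0,1,\ldots$*
$$
\left\lfloor
\begin{array}{l}
\text{for every }\xi\in\Xi_n\\
\quad\left\lfloor
\begin{array}{l}
a_n(\xi)=J_{\gamma_{\xi,n}A(\xi,\cdot)}\big(x_n(\xi)-\gamma_{\xi,n}(x_n^*(\xi)+v_n^*(\xi))\big)\\
a_n^*(\xi)=\gamma_{\xi,n}^{-1}\big(x_n(\xi)-a_n(\xi)\big)-x_n^*(\xi)-v_n^*(\xi)\\
b_n(\xi)=\operatorname{proj}_{C(\xi)}\big(x_n(\xi)+\mu_{\xi,n}x_n^*(\xi)\big)\\
b_n^*(\xi)=x_n^*(\xi)+\mu_{\xi,n}^{-1}\big(x_n(\xi)-b_n(\xi)\big)\\
u_n(\xi)=\operatorname{proj}_{U(\xi)}\big(b_n(\xi)-a_n(\xi)\big)
\end{array}\right.\\
\text{for every }\xi\in\Xi\smallsetminus\Xi_n\\
\quad\left\lfloor\ (a_n,a_n^*,b_n,b_n^*,u_n)(\xi)=(a_{n-1},a_{n-1}^*,b_{n-1},b_{n-1}^*,u_{n-1})(\xi)\right.\\
t_n^*=\operatorname{proj}_{\mathcal V}(a_n^*+b_n^*);\quad t_n=-\operatorname{proj}_{\mathcal V^\perp}a_n\\
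\tau_n=\|t_n^*\|^2+\|u_n\|^2+\|t_n\|^2\\
\kappa_n=\langle x_n\mid t_n^*\rangle+\langle x_n^*\mid u_n\rangle+\langle v_n^*\mid t_n\rangle-\langle a_n\mid a_n^*\rangle-\langle b_n\mid b_n^*\rangle\\
\theta_n=\lambda_n\max\{\kappa_n,0\}/\tau_n\ \text{ if }\tau_n>0;\quad\theta_n=0\ \text{ otherwise}\\
x_{n+1}=x_n-\theta_nt_n^*;\quad x_{n+1}^*=x_n^*-\theta_nu_n;\quad v_{n+1}^*=v_n^*-\theta_nt_n.
\end{array}\right.\tag{3.2}
$$
*Then $(x_n,v_n^*)_{n\in\mathbb N}$ lies in $\mathcal V\times\mathcal V^\perp$ and converges to a solution to (1.1).*

*Proof.* Let $G$ be the set of all $(a,a^*,b,b^*)\in\mathcal H^4$ such that $a^*(\xi)\in A(\xi,a(\xi))$ and $b^*(\xi)\in N_{C(\xi)}b(\xi)$ for every $\xi\in\Xi$. It is closed by **P1** and **P2**. Set
$$\mathcal K=\mathcal V\times\mathcal U\times\mathcal V^\perp,\qquad L(x,x^*,v^*)=(x,-x^*-v^*,x,x^*),\qquad Z=\{z\in\mathcal K\mid Lz\in G\}.$$
If $(x,x^*,v^*)\in Z$, then $(x,v^*)$ solves (1.1). Conversely, if $(x,v^*)$ solves (1.1), there exists $x^*\in\mathcal H$ with $L(x,x^*,v^*)\in G$, and **P2** gives $x^*(\xi)=(\mathrm{Id}-\operatorname{proj}_{C(\xi)})(x(\xi)+x^*(\xi))\in U(\xi)$. Hence $Z\neq\varnothing$.

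Write
$$z_n=(x_n,x_n^*,v_n^*),\qquad y_n=(a_n,a_n^*,b_n,b_n^*),\qquad g_n=(t_n^*,u_n,t_n).$$
By (3.2), **P1**, and **P2**, we have $y_n\in G$, $g_n=\operatorname{proj}_{\mathcal K}(a_n^*+b_n^*,b_n-a_n,-a_n)$, and $z_{n+1}=z_n-\theta_ng_n$. In particular, every $z_n$ lies in $\mathcal K$, which is the first assertion.

Finally, let $j(\xi,n)=\max\{j\leqslant n\mid\xi\in\Xi_j\}$ be the last activation of $\xi$, and define $\widetilde z_n\in\mathcal H^3$ by $\widetilde z_n(\xi)=z_{j(\xi,n)}(\xi)$.

**Step 1: The update is a relaxed projection.** For $z=(x,x^*,v^*)\in\mathcal K$, set
$$
\begin{aligned}
\varphi_n(z)&=-\langle a_n-x\mid a_n^*+x^*+v^*\rangle-\langle b_n-x\mid b_n^*-x^*\rangle\\
&=\langle z\mid g_n\rangle-\langle a_n\mid a_n^*\rangle-\langle b_n\mid b_n^*\rangle.
\end{aligned}\tag{3.3}
$$
The two expressions agree because the terms $\langle x\mid x^*\rangle$ cancel and $\langle x\mid v^*\rangle=0$. By the first expression and monotonicity,
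$$Z\subset H_n=\{z\in\mathcal K\mid\varphi_n(z)\leqslant0\}.$$
By the second, $\varphi_n$ is affine with gradient $g_n$, and $\varphi_n(z_n)=\kappa_n$.

Let $p_n=\operatorname{proj}_{H_n}z_n$. If $g_n\neq0$, then $H_n$ is a half-space of $\mathcal K$ and $p_n=z_n-\max\{\kappa_n,0\}g_n/\tau_n$. If $g_n=0$, then $H_n=\mathcal K$ because $Z\neq\varnothing$, and $p_n=z_n$. In both cases $z_{n+1}=z_n+\lambda_n(p_n-z_n)$.

For every $z\in Z$, **P2** gives $\langle z_n-z\mid z_n-p_n\rangle\geqslant\|p_n-z_n\|^2$. Since $\lambda_n(2-\lambda_n)\geqslant\varepsilon$, it follows that
$$\|z_{n+1}-z\|^2\leqslant\|z_n-z\|^2-\varepsilon\|p_n-z_n\|^2.\tag{3.4}$$
Thus $(z_n)_{n\in\mathbb N}$ is bounded, $p_n-z_n\to0$, and $z_{n+1}-z_n\to0$. As $0\leqslant n-j(\xi,n)\leqslant T$ by (3.1), we obtain
$$\widetilde z_n-p_n\to0.\tag{3.5}$$

**Step 2: An inequality on $H_n$.** Fix $n\in\mathbb N$ and $z\in H_n$. Given $\xi\in\Xi$, put $j=j(\xi,n)$, $\gamma=\gamma_{\xi,j}$, $\mu=\mu_{\xi,j}$, and
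$$(r,r^*,s,s^*)=(y_n-Lz)(\xi),\qquad h=(h_1,h_2,h_3)=(\widetilde z_n-z)(\xi).$$
Since $y_n(\xi)=y_j(\xi)$, (3.2) yields
$$a_n(\xi)+\gamma a_n^*(\xi)=x_j(\xi)-\gamma x_j^*(\xi)-\gamma v_j^*(\xi),\qquad b_n(\xi)+\mu b_n^*(\xi)=x_j(\xi)+\mu x_j^*(\xi).$$
Equivalently, $r+\gamma r^*=h_1-\gamma h_2-\gamma h_3$ and $s+\mu s^*=h_1+\mu h_2$. Expanding the squares for the left inequalities below, and applying Cauchy–Schwarz for the right ones, we get
$$
\begin{aligned}
\varepsilon\big(\|r\|_2^2+\|r^*\|_2^2\big)+2\langle r\mid r^*\rangle_2&\leqslant\gamma^{-1}\|r+\gamma r^*\|_2^2\leqslant(\gamma^{-1}+2\gamma)\|h\|_2^2,\\
\varepsilon\big(\|s\|_2^2+\|s^*\|_2^2\big)+2\langle s\mid s^*\rangle_2&\leqslant\mu^{-1}\|s+\mu s^*\|_2^2\leqslant(\mu^{-1}+\mu)\|h\|_2^2.
\end{aligned}
$$
Add the two lines, multiply by $\pi(\xi)$, and sum over $\xi$. By (3.3), the scalar products add up to $-2\varphi_n(z)\geqslant0$, so they can be dropped. Therefore
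$$(\forall z\in H_n)\quad\|y_n-Lz\|^2\leqslant5\varepsilon^{-2}\|\widetilde z_n-z\|^2.\tag{3.6}$$

**Step 3: Conclusion.** Taking $z=p_n$ in (3.6) and using (3.5), we find that $y_n-Lp_n\to0$. Choose a convergent subsequence $z_{k_n}\to\overline z\in\mathcal K$. Then $p_{k_n}\to\overline z$, and hence $y_{k_n}\to L\overline z$. Since $G$ is closed, $\overline z\in Z$. By (3.4), the sequence $(\|z_n-\overline z\|)_{n\in\mathbb N}$ is nonincreasing. It has a subsequence tending to $0$, so $z_n\to\overline z$. $\square$

**Remark 3.2.** The role of each hypothesis can be read off the proof.

1. Maximal monotonicity makes the iteration well defined, makes $G$ closed, and gives $Z\subset H_n$. Step 2 uses no property of the operators.
2. The bound $T$ is used only in (3.5).
3. The structure of $\mathcal V$ is not used. Any vector subspace of $\mathcal H$ would do.

## 4 Application: Residual bounds and unbounded activation gaps

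This section is not needed for Theorem 3.1. We keep the notation of its proof and consider the computable residual $\rho_n=\|y_n-Lz_n\|$, that is,
$$\rho_n^2=\|a_n-x_n\|^2+\|a_n^*+x_n^*+v_n^*\|^2+\|b_n-x_n\|^2+\|b_n^*-x_n^*\|^2.$$
If $\rho_n=0$, then $(x_n,v_n^*)$ solves (1.1).

The first assertion below is a block-activated counterpart of the summability estimates proved in [10] under full activation. The second uses the quasi-cyclic rule and the Cauchy–Schwarz argument that Tseng [16] applied to successive projections.

**Proposition 4.1.** *In the setting of Theorem 3.1, let $R$ be the distance from $z_0$ to $Z$.*

1. *We have $\sum_{n\in\mathbb N}\rho_n^2\leqslant40\,\varepsilon^{-3}(T+1)^2R^2$. Consequently,*
$$(\forall n\in\mathbb N)\quad\min_{0\leqslant i\leqslant n}\rho_i\leqslant\frac{\sqrt{40}\,(T+1)R}{\varepsilon^{3/2}\sqrt{n+1}}.$$
2. *The conclusion of Theorem 3.1 remains true if (3.1) is weakened as follows: $\Xi_0=\Xi$, and there is a strictly increasing sequence $(m_k)_{k\in\mathbb N}$ in $\mathbb N$ such that*
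$$(\forall k\in\mathbb N)\ \ \bigcup_{i=m_k}^{m_{k+1}-1}\Xi_i=\Xi\qquad\text{and}\qquad\sum_{k\in\mathbb N}\frac1{m_{k+1}-m_k}=+\infty.$$

*Proof.* Inequalities (3.4) and (3.6) do not involve $T$, so they hold in both cases. Set $\delta_n=\|p_n-z_n\|$. Summing (3.4) and minimizing over $z\in Z$ gives
$$\sum_{n\in\mathbb N}\delta_n^2\leqslant R^2/\varepsilon.\tag{4.1}$$
Suppose that $m\leqslant n$ and $\Xi_m\cup\cdots\cup\Xi_n=\Xi$. For every $\xi\in\Xi$, we then have $j(\xi,n)\geqslant m$ and
$$(p_n-\widetilde z_n)(\xi)=(p_n-z_n)(\xi)+\sum_{i=j(\xi,n)}^{n-1}\lambda_i(p_i-z_i)(\xi).$$
The norm of this vector is at most $2\sum_{i=m}^n\|(p_i-z_i)(\xi)\|_2$. Minkowski's inequality thus yields $\|p_n-\widetilde z_n\|\leqslant2\sum_{i=m}^n\delta_i$. Since $\|L\|\leqslant\sqrt3$, (3.6) gives
$$\rho_n\leqslant\|y_n-Lp_n\|+\sqrt3\,\delta_n\leqslant\frac{2\sqrt5+\sqrt3}{\varepsilon}\sum_{i=m}^n\delta_i.$$
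By Cauchy–Schwarz,
$$\rho_n^2\leqslant40\,\varepsilon^{-2}(n-m+1)\sum_{i=m}^n\delta_i^2.\tag{4.2}$$

1: By (3.1), we may take $m=\max\{n-T,0\}$ in (4.2). On summing over $n$, each $\delta_i^2$ occurs at most $T+1$ times, and (4.1) gives the claim.

2: Take $m=m_k$ and $n=m_{k+1}-1$ in (4.2). By (4.1),
$$\sum_{k\in\mathbb N}\frac{\rho_{m_{k+1}-1}^2}{m_{k+1}-m_k}<+\infty,$$
which forces $\liminf\rho_n=0$. Since $(z_n)_{n\in\mathbb N}$ is bounded, there is a subsequence along which $\rho_n\to0$ and $z_n\to\overline z\in\mathcal K$. Along it, $y_n\to L\overline z$, so $\overline z\in Z$. As in Step 3, (3.4) shows that the whole sequence converges to $\overline z$. $\square$
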